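# Sharp error bounds for the empirical process with random sample size in weighted and quadratic metrics

Claude

*Autonomous unpublished manuscript*

1\. *Introduction.* Let $W_n$ be the uniform empirical process, and let the sample size $N$ depend on the observations in an arbitrary way. Pyke (12) showed that $W_N$ converges weakly to the Brownian bridge $W$ whenever $N/n\to1$ in probability. He closed by asking for stronger metrics, in particular those with weights $[u(1-u)]^{1/2-\delta}$. Convergence in these metrics for each fixed $\delta>0$ was obtained by Pyke and Shorack (13), and it is now known for every Donsker class ((15), §3.5). These results rest on Anscombe's condition (2), which requires $W_N$ to be close to $W_n$. The role of that condition, and variants of it, are studied in (1), (3) and (4).

Suppose that $N$ lies in a window of relative width $\epsilon$. For real sums with third moments, Landers and Rogge (10) found that the worst error in the distribution function has order $\epsilon^{1/2}$ when $\epsilon\ge1/n$. I know of no corresponding exact order for the law of the whole empirical process. Comparing $W_N$ with $W_n$ gives a Prokhorov error of order $(\epsilon\log\epsilon^{-1})^{1/2}$ in the uniform metric, and that bound becomes arbitrarily large as the metric is strengthened.

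This paper determines the true order for two families of metrics. For small $\epsilon$, in the limit $n\to\infty$, and up to absolute constants, the worst Prokhorov error is

$$\Big[\epsilon\min\Big\{\log\frac1\epsilon,\ 1+\epsilon\log\frac1\delta\Big\}\Big]^{1/2}$$

for Pyke's weights. For a quadratic metric that is dominated by one of these weighted metrics and has eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$, it is

$$\Big[\epsilon\max_{j\le\log(1/\epsilon)}j\lambda_j\Big]^{1/2}.$$

Thus the Landers–Rogge order fails by a logarithmic factor for nearly critical weights, and for $\chi^2$ metrics with many cells. The examples need only one interim look at the data. On the other hand, the error tends to zero uniformly in $\delta$ and in the number of cells. After a slight trimming of the tails it does so even at $\delta=0$, where Anscombe's condition is false. For the uniform metric we also obtain the exact order at finite $n$.

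The upper bounds come from estimating the probability that an Ornstein–Uhlenbeck process hits an arbitrary set. For the Euclidean norm, a dimension-free estimate of this kind also follows from the martingale decomposition of Lyons and Zheng (11). The finer estimates below require a different argument.

2\. *The main theorems.* Let $X_1,X_2,\ldots$ be independent and uniform on $(0,1)$, with empirical distribution functions $F_n$, and put $W_n(u)=n^{1/2}[F_n(u)-u]$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Set $w_\delta(u)=[u(1-u)]^{1/2-\delta}$. For $0<\delta\le\frac12$ let

$$\|f\|_\delta=\sup_{0<u<1}|f(u)|/w_\delta(u).$$

Let $D_\delta$ consist of the càdlàg functions that vanish at $0$ and $1$ and have $\|f\|_\delta<\infty$, with the $\sigma$-field generated by evaluations. A seminorm is *admissible* if, for some $\delta>0$, it is measurable on $D_\delta$ and bounded by a multiple of $\|\cdot\|_\delta$. Neither this $\delta$ nor the multiple enters our constants.

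For $\delta=0$, fix a sequence $\theta_n\to0$ with $n\theta_n/\log^4n\to\infty$, and restrict the supremum defining $\|f\|_0$ to $[\theta_n,1-\theta_n]$. This seminorm depends on $n$, and is admissible for each $n$.

Given a seminorm and a process $V$, let $\Delta(V,\eta)$ be the infimum of those $r$ for which some coupling of $V$ and $W$ has $P[\|V-W\|>r]\le\eta$. The Prokhorov distance, in its coupling form, is $\pi(V)=\inf\{\eta:\Delta(V,\eta)\le\eta\}$. Write $n'=\lfloor n(1+\epsilon)\rfloor$, and define

$$R(\epsilon,k)=\limsup_{n\to\infty}\sup_N\Delta(W_N,e^{-k}),\qquad \Pi(\epsilon)=\limsup_{n\to\infty}\sup_N\pi(W_N).$$

The suprema are over all integer random variables with $n\le N\le n'$. We call $N$ *two-stage* if it is a function of $W_n$ with values in $\{n,n'\}$. In statements about $R$, we assume that $\epsilon>0$ and that $k$ is an integer with

$$5\le k\le 2^{-19}/\epsilon. \tag{2·1}$$

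Let $H$ be the Hilbert space of absolutely continuous $h$ with $h(0)=h(1)=0$ and $|h|^2=\int h'^2<\infty$. Two sequences are attached to a seminorm. The first consists of its approximation numbers,

$$a_j=\inf_{F}\ \sup\{\|h\|:h\perp F,\ |h|=1\},$$

where $F$ runs over subspaces of $H$ of dimension less than $j$. The second, $b_j$, is the supremum of those $b\ge0$ for which there is a measurable linear map $\xi:D_\delta\to\mathbb R^j$ with $\xi(W)$ standard normal and $b|\xi(f)|\le\|f\|$ for all $f$.

THEOREM 2·1. *For every fixed admissible seminorm, under* (2·1),

$$c\,\epsilon^{1/2}\max_{j\le k}j^{1/2}b_j\ \le\ R(\epsilon,k)\ \le\ C\epsilon^{1/2}\max_{j\le k}j^{1/2}a_j. \tag{2·2}$$

*In particular, if $\|\cdot\|^2$ is a quadratic form whose restriction to $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then*

$$R(\epsilon,k)\asymp\Big[\epsilon\max_{j\le k}j\lambda_j\Big]^{1/2}. \tag{2·3}$$

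THEOREM 2·2. *For $\|\cdot\|_\delta$ with $0\le\delta\le\frac12$, under* (2·1) *and with $\log(1/0)=\infty$,*

$$R(\epsilon,k)\asymp\big[\epsilon\min\{k,\ 1+\epsilon\log(1/\delta)\}\big]^{1/2}. \tag{2·4}$$

THEOREM 2·3. *For the uniform norm, all $0<\epsilon\le1$, and all $n$ exceeding an absolute constant,*

$$\sup_N\pi(W_N)\asymp\epsilon^{1/2}+n^{-1/2}\log n.$$

All the lower bounds are attained by two-stage sample sizes.

COROLLARY 2·1. *For $\epsilon$ below an absolute constant, $\Pi(\epsilon)$ has the order given by* (2·3) (*when $\lambda_1=1$*) *or by* (2·4), *with $k=\lfloor\log(1/\epsilon)\rfloor$.*

*Proof.* Let $\phi(k)$ be the right side of either formula. Then $\epsilon^{1/2}\le\phi(k)\le(\epsilon k)^{1/2}$, and $\phi(k)\le5^{1/2}\phi(k')$ whenever $k\le5k'$. For every $\eta$, the number $\pi(V)$ lies between $\eta$ and $\Delta(V,\eta)$. The upper bound follows on taking $\eta=e^{-k}\le\epsilon^{1/2}$. The lower bound follows on taking $\eta=e^{-\lfloor k/4\rfloor}\ge\epsilon^{1/4}\ge\phi(k)$. ∎

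For example, the metric of Pearson's statistic with $d+1$ cells has $\lambda_1=\cdots=\lambda_d=1$, and its other eigenvalues vanish. For it,

$$\Pi(\epsilon)\asymp[\epsilon\min\{d,\log(1/\epsilon)\}]^{1/2}.$$

We shall use two theorems of Komlós, Major and Tusnády (9). First, $\Delta(W_n,1/n)\le Cn^{-1/2}\log n$ in the uniform norm, for $n\ge2$. Secondly, on an enlarged probability space there is a Kiefer process $K$ with

$$\max_{i\le2n}\sup_u|i^{1/2}W_i(u)-K(u,i)|=O_p(\log^2n).$$

Put $Z_t=(ne^t)^{-1/2}K(\cdot,ne^t)$. This is a stationary Gaussian family of Brownian bridges with correlation $e^{-|t-s|/2}$, and its law does not depend on $n$.

LEMMA 2·1. *For $0\le\delta\le\frac12$, $\ \max_{n\le i\le2n}\|W_i-Z_{\log(i/n)}\|_\delta\to0$ in probability.*

*Proof.* On $[\theta_n,1-\theta_n]$ the weighted difference is $O_p((n\theta_n)^{-1/2}\log^2n)$. This settles the case $\delta=0$.

Let $\delta>0$. The process $i^{1/2}W_i$ is a martingale in $i$, and $W_i(u)/(1-u)$ is a martingale in $u$. Two applications of Doob's inequality give

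$$E\max_{n\le i\le2n}\sup_{u\le\theta}|W_i(u)|\le C\theta^{1/2}\qquad(\theta\le\tfrac12),$$

and the same bound holds for $Z$. Summing over $\theta=2^{-q}\theta_n$, $q\ge0$, shows that $(0,\theta_n]$ contributes $O_p(\theta_n^\delta)$. The other tail is symmetric. ∎

For any orthonormal basis $(e_j)$ of $H$ we have

$$Z_t=\sum_jY_t^{(j)}e_j, \tag{2·5}$$

where the $Y^{(j)}$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-s|/2}$. For $\delta>0$, the series converges in probability in $\|\cdot\|_\delta$, uniformly for $0\le t\le1$. At a fixed $t$ this is the Itô–Nisio theorem (8), in the separable Banach space of continuous $f$ with $f/w_\delta\to0$ at both ends. Uniformity in $t$ follows from Lévy's maximal inequality for the remainder of $K$.

We can now see that (2·2) implies (2·3). The form is compact on $H$, and the minimax principle gives $a_j=\lambda_j^{1/2}$. Write $\langle\cdot,\cdot\rangle$ for the form, and let $e_i$ be its eigenvectors, orthonormal in $H$. If $\lambda_j>0$, put $\xi_i(f)=\langle f,e_i\rangle/\lambda_i$ for $i\le j$. By (2·5), $\xi(W)$ is standard normal. By Bessel's inequality, $\sum_{i\le j}\lambda_i\xi_i(f)^2\le\|f\|^2$. Hence $b_j\ge\lambda_j^{1/2}$.

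3\. *The examples.* In both constructions, the second batch of observations is taken only when $W_n$ falls in a certain set. The set is chosen so that $W_{n'}$ is then very likely to have left it. The law of $W_N$ therefore has a hole, which any coupling must fill.

LEMMA 3·1. *Let $\xi$ be a measurable map into $\mathbb R^l$, let $\rho>0$, and suppose that*

$$P[|\xi(W_{n'})-\xi(W_n)|\le4\rho]\le16^{-l}. \tag{3·1}$$

*Then there is a two-stage $N$ such that every coupling has $P[|\xi(W_N)-\xi(W)|>\rho]\ge128^{-l}$.*

*Proof.* Let $\Gamma$ be an independent homogeneous Poisson set in $\mathbb R^l$, with an expected number $\mu=16^{-l}$ of points in a ball of radius $2\rho$. Put $g(f)=\operatorname{dist}(\xi(f),\Gamma)$. Take $N=n$ if $g(W_n)>2\rho$, and $N=n'$ otherwise.

The event $g(W_N)\le2\rho$ requires $\Gamma$ to meet both of the balls of radius $2\rho$ about $\xi(W_n)$ and $\xi(W_{n'})$. Given the sample, this has probability at most $\mu^2$ when the balls are disjoint, and at most $\mu$ in any case. By (3·1), its total probability is at most $2\mu^2\le2^{-l-2}\mu$. On the other hand,

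$$P[g(W)\le\rho]=1-\exp(-2^{-l}\mu)\ge2^{-l-1}\mu.$$

Some fixed realization of $\Gamma$ therefore satisfies

$$P[g(W)\le\rho]-P[g(W_N)\le2\rho]\ge2^{-l-2}\mu\ge128^{-l}.$$

Use that realization to define $N$. ∎

*Proof of the lower bound in Theorem* 2·1. Let $j\le k$ and $0<b<b_j$, and put $l=\min(j,\lfloor k/5\rfloor)\ge j/9$. Let $\xi$ consist of the first $l$ coordinates of a map in the definition of $b_j$, so that $b|\xi(f)|\le\|f\|$.

By Lemma 2·1, $\xi(W_{n'})-\xi(W_n)$ converges in law to a centred normal vector with covariance $vI$, where $v=2[1-(1+\epsilon)^{-1/2}]\ge\epsilon/2$. The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. With $\rho=(\epsilon l)^{1/2}/200$, the limit of the probability in (3·1) is therefore at most

$$(16e\rho^2/lv)^{l/2}<20^{-l}.$$

Since $128^{-l}>e^{-5l}\ge e^{-k}$, Lemma 3·1 gives $\Delta(W_N,e^{-k})\ge b\rho\ge b(\epsilon j)^{1/2}/600$ for all large $n$. ∎

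*Proof of the lower bound in Theorem* 2·2. The preceding argument with $\xi(f)=2f(\frac12)$ gives $R\ge c\epsilon^{1/2}$. Put $x=\min\{k,\epsilon\log(1/\delta)\}$. It remains to show that $R\ge c(\epsilon x)^{1/2}$ when $x\ge60$.

Let $\Psi$ be the standard normal tail, and set

$$L=(x/\epsilon)^{1/2},\qquad p=\lfloor e^{-x/10}/\Psi(L)\rfloor,\qquad\mu=p\Psi(L).$$

Since $\delta\le e^{-L^2}\le\Psi(L)\le e^{-x/10}$, we have $1\le p\le1/\delta$ and $\frac12e^{-x/10}\le\mu\le e^{-x/10}$. Consider the Schauder coefficients

$$\xi_i(f)=2^{i/2}[2f(2^{-i-1})-f(2^{-i})]\qquad(0\le i<p).$$

The $\xi_i(W)$ are independent standard normal variables. Moreover

$$|\xi_i(f)|\le3\cdot2^{i\delta}\|f\|_\delta\le6\|f\|_\delta, \tag{3·2}$$

where $n$ must be large if $\delta=0$. Put $g=\max_i\xi_i$. Take $N=n$ if $g(W_n)<L$, and $N=n'$ otherwise.

The pairs $(\xi_i(W_n),\xi_i(W_{n'}))$ converge jointly to independent normal pairs with unit variances and correlation $\kappa=(1+\epsilon)^{-1/2}$. If both members of a pair reach $L$, their sum reaches $2L$. Now $(1-\kappa)/(1+\kappa)\ge\epsilon/5$, and $e^{y^2/2}\Psi(y)$ is decreasing. Hence

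$$\limsup_nP[g(W_N)\ge L]\le\mu^2+p\,\Psi\big(L[2/(1+\kappa)]^{1/2}\big)\le2\mu e^{-x/10}. \tag{3·3}$$

Let $r=\epsilon L/40$, so that $r\le L$ and $Lr+r^2/2\le x/20$. Since $ye^{y^2/2}\Psi(y)$ is increasing,

$$P[g(W)\ge L+r]\ge\tfrac12p\Psi(L+r)\ge\tfrac14\mu e^{-x/20}. \tag{3·4}$$

For $x\ge60$, the right side of (3·4) exceeds that of (3·3) by more than $e^{-x}\ge e^{-k}$. By (3·2), $\Delta(W_N,e^{-k})\ge r/6=(\epsilon x)^{1/2}/240$ for all large $n$. ∎

4\. *The upper bounds.* Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. The first $d$ coordinates in (2·5) can be written

$$Y_t=e^{-t/2}[Y_0+B(e^t-1)], \tag{4·1}$$

where $Y_0$ has law $\gamma$ and $B$ is an independent Brownian motion. In this section $t$ ranges over $[0,\epsilon]$, so that $e^t-1\le2\epsilon$. Give $\mathbb R^d$ the seminorm $\|x\|=\|\sum x_je_j\|$, and write $A^r$ for the closed $r$-neighbourhood of $A$.

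To prove $R(\epsilon,k)\le r$, it is enough to find a basis such that, for arbitrarily large $d$ and every compact $A\subset\mathbb R^d$,

$$P[Y_t\in A\text{ for some }t]\le\gamma(A^r)+\tfrac12e^{-k}. \tag{4·2}$$

Indeed, for $\tau=\log(N/n)$, (4·2) bounds $P[Y_\tau\in A]$. By Strassen's theorem ((14), Theorem 11), these bounds for all $A$ give a coupling of $Y_\tau$ with a standard normal vector in which the distance exceeds $r$ with probability at most $\frac12e^{-k}$. Couplings on standard Borel spaces can be composed. Letting $d\to\infty$ in (2·5), we get $\Delta(Z_\tau,\frac34e^{-k})\le r$. Lemma 2·1 then gives $R(\epsilon,k)\le r$. This also applies to $\|\cdot\|_0$, provided that $r$ does not depend on $n$.

We need one standard inequality. For Lipschitz $\psi:\mathbb R^d\to[0,1]$ and $\theta\ge0$,

$$P[\psi(Y_t)>0\text{ for all }t]\ge e^{-\theta}\int\big[(1+\theta)\psi^2-\tfrac12\epsilon|\nabla\psi|^2\big]\,d\gamma. \tag{4·3}$$

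To see this, let $T_t$ be the semigroup of $Y$ killed on leaving $\{\psi>0\}$. It is self-adjoint with respect to $\gamma$, its Dirichlet form is $\frac12\int|\nabla\cdot|^2d\gamma$, and $\psi$ is in the domain of that form ((7), §4.4). The left side of (4·3) equals $\int T_\epsilon1\,d\gamma$, which is at least $\int\psi T_\epsilon\psi\,d\gamma$. Now apply the spectral theorem and the inequality $e^{-y}\ge e^{-\theta}(1+\theta-y)$.

The next lemma reduces a hitting estimate to a lower bound on the probability of staying near a set.

LEMMA 4·1. *Let $f\ge0$ be Lipschitz with $\epsilon|\nabla f|^2\le\frac12$, and let $\eta\ge0$. If*

$$P[0<f(Y_t)\le3\text{ for all }t]\ge\tfrac14\gamma(1<f\le2)-\eta, \tag{4·4}$$

*then $P[f(Y_t)=0\text{ for some }t]\le\gamma(f\le4)+\eta$.*

*Proof.* Put $s_i=\gamma(i<f\le i+1)$. Taking $\theta=0$ and $\psi=\min\{1,(f-i)_+\}$ in (4·3) gives

$$P[f(Y_t)>i\text{ for all }t]\ge\gamma(f>i+1)-\tfrac14s_i. \tag{4·5}$$

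If $s_1\le s_3$, the right side with $i=1$ is at least $\gamma(f>4)$. If $s_1>s_3$, add (4·4) to (4·5) with $i=3$, noting that the two events are disjoint. In either case, $f(Y_t)$ stays positive with probability at least $\gamma(f>4)-\eta$. ∎

The main step is the following. In high dimension a path may travel far from its starting point, but enough paths still remain near any given set.

LEMMA 4·2. *Assume* (2·1). *Let $d\ge k$, and let a seminorm on $\mathbb R^d$ satisfy*

$$\|x\|\le j^{-1/2}|x|\quad\text{whenever }1\le j\le k\text{ and }x_1=\cdots=x_{j-1}=0. \tag{4·6}$$

*Let $S$ be compact, with $\gamma(S)\ge e^{-k}$ and $x_1^2+\cdots+x_k^2\le9k$ on $S$. Then*

$$P[Y_t\in S^{273\sqrt\epsilon}\text{ for all }t]\ge\gamma(S)/e.$$

*Proof.* Let $U$ be the Euclidean unit ball, and put $G(M)=\gamma(S+(128\epsilon M)^{1/2}U)$. Choose an integer $M\ge1$ that maximizes $e^{-M}G(M)$. Then

$$G(M)\ge e^{M-1}\gamma(S),\qquad G(9M)\le e^{8M}G(M). \tag{4·7}$$

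In particular $M\le k+1$. Set $\rho=(128\epsilon M)^{1/2}$ and $m=\lfloor M/128\rfloor$. Then $m+1\le k$ and $\rho\le128[\epsilon(m+1)]^{1/2}$.

Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$, and let $U',U''$ be the unit balls of the factors. Define

$$Q=\prod_{j\le m}[-q_j,q_j],\qquad q_j=\epsilon^{1/2}(j/m)^{1/4}.$$

If $m=0$, the first factor is absent and the steps concerning it are trivial. Applying (4·6) to the blocks $2^i\le j<2^{i+1}$, and also with $j=m+1$, we find

$$\sup_Q\|x\|\le\epsilon^{1/2}\sum_{2^i\le m}(2^{i+1}/m)^{1/4}\le8\epsilon^{1/2},\qquad \sup_{\rho U''}\|x\|\le128\epsilon^{1/2}. \tag{4·8}$$

We first show that $S_0=S+(Q\times\rho U'')$ retains most of the exponential gain in (4·7). Tile $\mathbb R^m$ by translates of $Q$. Since $Q\subset\rho U'$, the tiles that meet $\rho U'$ lie in $3\rho U'$, and their centres $z$ have $|z|\le2\rho$. Also

$$\operatorname{vol}Q\ge(1.5\,\epsilon^{1/2})^m,\qquad\operatorname{vol}(3\rho U')\le(18\cdot128\,\epsilon^{1/2})^m.$$

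So there are at most $1536^m\le e^{M/8}$ such tiles, and the corresponding sets $S_0+z$ cover $S+\rho U$. On $S_0$ we have $|x'|\le4k^{1/2}$. The form of the Gaussian density and (2·1) therefore give

$$\gamma(S_0+z)\le\exp(8\rho k^{1/2})\gamma(S_0)\le e^{M/8}\gamma(S_0).$$

Consequently

$$\gamma(S_0)\ge e^{-M/4}G(M). \tag{4·9}$$

Next we control the motion of $Y''$. Put $h=\rho/(9M)$ and $S_i=S_0+ihU''$ for $0\le i\le9M$. Since $S_{9M}\subset S+3\rho U$, (4·7) and (4·9) give $\gamma(S_{9M})\le e^{9M}\gamma(S_0)$. Thus $\gamma(S_{i+1})\le e\gamma(S_i)$ for some $i<9M$. For this $i$, let

$$\psi(x',x'')=\big[1-h^{-1}\operatorname{dist}(x'',S_i(x'))\big]_+.$$

Here $S_i(x')$ is the section at $x'$, the distance is Euclidean, and $\psi=0$ when the section is empty. With $\theta=\epsilon/h^2=81M/128$, the gradient in $x''$ satisfies

$$\tfrac12\epsilon\int|\nabla''\psi|^2d\gamma\le\tfrac12\theta(e-1)\gamma(S_i)\le\theta\int\psi^2d\gamma.$$

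Apply (4·3) in each section and integrate over $x'$. This yields

$$P[(Y_0',Y_t'')\in S_{9M}\text{ for all }t]\ge e^{-81M/128}\gamma(S_0). \tag{4·10}$$

Finally we confine $Y'$. A real Brownian motion stays in $[-q,q]$ up to time $s$ with probability at least $\exp(-\pi^2s/8q^2)$. Hence the first $m$ coordinates of $B$ stay in $Q$ up to time $2\epsilon$ with probability at least

$$\exp\Big(-\tfrac14\pi^2\sum_{j\le m}(m/j)^{1/2}\Big)\ge e^{-5m}\ge e^{-5M/128}.$$

This event is independent of the one in (4·10). When both occur, (4·1) and (4·8) give

$$\|(Y_t'-Y_0',0)\|\le2\epsilon k^{1/2}+8\epsilon^{1/2}\le9\epsilon^{1/2}.$$

The path then stays within $(8+256+9)\epsilon^{1/2}$ of $S$. By (4·9) and (4·7), both events occur with probability at least

$$e^{-86M/128-M/4}G(M)\ge e^{-M}G(M)\ge\gamma(S)/e.\qquad∎$$

*Proof of the upper bound in Theorem* 2·1. Let $\alpha>\max_{j\le k}j^{1/2}a_j$. For each $i\ge0$ with $2^i\le k$, choose a subspace $F_i$ of dimension less than $2^i$ such that $\|h\|\le\alpha2^{-i/2}|h|$ on $F_i^\perp$. Choose the basis so that each $F_i$ lies in the span of $\{e_j:j<2^{i+1}\}$. Then $\|\cdot\|/(2\alpha)$ satisfies (4·6).

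For a non-empty compact $A$, put

$$f(x)=\min_{a\in A}\|x-a\|\big/(600\alpha\epsilon^{1/2}).$$

We claim that (4·4) holds with $\eta=\frac12e^{-k}$. Write $s=\gamma(1<f\le2)$. The claim is trivial if $s\le2e^{-k}$. Otherwise, since $P[\chi_k^2>9k]<e^{-k}$, the set $\{1<f\le2\}$ contains a compact $S$ that satisfies the hypotheses of Lemma 4·2 and has $\gamma(S)\ge s-e^{-k}$. That lemma, applied to $\|\cdot\|/(2\alpha)$, proves the claim. Lemma 4·1 now gives (4·2) with $r=2400\alpha\epsilon^{1/2}$. ∎

*Proof of the upper bound in Theorem* 2·2. For $h\in H$ we have $|h(u)|\le w_0(u)|h|\le w_\delta(u)|h|$. Hence $a_j\le1$, and the preceding proof gives $R\le C(\epsilon k)^{1/2}$ for $0\le\delta\le\frac12$. It remains to show, for $\delta>0$, that

$$R\le C\big[\epsilon^{1/2}+\epsilon\log^{1/2}(1/\delta)\big]. \tag{4·11}$$

Begin in one dimension. Let $A\subset[-L,L]$ be compact and non-empty, and put $r=8\epsilon^{1/2}+2\epsilon L$ and $f=\operatorname{dist}(\cdot,A)/r$. If $1<f(Y_0)\le2$, then $(1-e^{-t/2})|Y_0|\le\frac12\epsilon(L+2r)\le r/2$. Also $\sup_{s\le2\epsilon}|B(s)|<r/2$ with probability at least $\frac78$. By (4·1), condition (4·4) holds with $\eta=0$. Therefore

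$$P[I\cap A\ne\emptyset]\le P[J\cap A\ne\emptyset], \tag{4·12}$$

where $I$ is the range of $Y$, and $J=[\zeta-4r,\zeta+4r]$ with $\zeta$ standard normal.

This inequality extends to products. Let $A\subset\prod[-L_j,L_j]$ be compact, and take independent intervals $I_j,J_j$ and numbers $r_j$ as above for each coordinate. Replace the factors of $\prod I_j$ by those of $\prod J_j$, one at a time. Given the other factors, the product meets $A$ exactly when the $j$th factor meets a certain compact subset of $[-L_j,L_j]$. By (4·12), no replacement lowers the probability of meeting $A$. Hence

$$P[Y_t\in A\text{ for some }t]\le\gamma\Big(A+\prod_j[-4r_j,4r_j]\Big). \tag{4·13}$$

Now use the Schauder basis $e_{i,p}$, $i\ge0$, $1\le p\le2^i$. The function $e_{i,p}$ is the tent on $[(p-1)2^{-i},p2^{-i}]$ with slopes $\pm2^{i/2}$. Put $p^*=\min(p,2^i+1-p)$ and

$$L_{i,p}=4\big[k+\log((i+1)p^*)\big]^{1/2}.$$

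The probability that some coordinate leaves its interval is at most $\sum2\exp(-L_{i,p}^2/4)\le5e^{-4k}<\frac12e^{-k}$. So (4·13) holds for every compact $A$ once $\frac12e^{-k}$ is added to its right side.

We have only to bound the norm of a finite sum $h=\sum x_{i,p}e_{i,p}$ with $|x_{i,p}|\le4r_{i,p}$. The calculation is of Ciesielski's type (6). By symmetry, consider $2^{-q-1}<u\le2^{-q}$ with $q\ge1$. At each level $i$, at most one tent is non-zero at $u$. Its value is at most $2^{-q/2-|i-q|/2}$, and its index satisfies $(i+1)p^*\le(q+1)4^{|i-q|}$. Also $w_\delta(u)\ge\frac12\,2^{-q/2+q\delta}$. Summing over $i$ and using $\epsilon k\le1$, we obtain

$$|h(u)|/w_\delta(u)\le C2^{-q\delta}\big[\epsilon^{1/2}+\epsilon\log^{1/2}(q+1)\big].$$

Since $\log(q+1)\le\log(1/\delta)+\delta(q+1)$, this is bounded by the right side of (4·11). Thus (4·2) holds with that radius. ∎

5\. *The uniform metric at a finite sample size.* In this section $\|\cdot\|$ is the uniform norm.

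*Proof of Theorem* 2·3. The lower bound $cn^{-1/2}\log n$ is known for $N=n$; see (5), and (16) for the argument we recall here. Take $h=(\log n)/(4n)$. Every increment of $W_n$ over an interval of length $h$ is at least $-\frac14n^{-1/2}\log n$. With probability tending to one, some such increment of $W$ is less than $-(h\log n)^{1/2}=-\frac12n^{-1/2}\log n$. So $\pi(W_n)\ge\frac18n^{-1/2}\log n$ for large $n$.

For the other term we may suppose that $\epsilon n\ge\log^2n$. Put $\xi(f)=2f(\frac12)$. Then $\xi(W_{n'})-\xi(W_n)$ is a sum of independent symmetric signs with coefficients at most $n^{-1/2}$ in absolute value. For large $n$ its variance is at least $\epsilon/2$. By the Berry–Esseen theorem, (3·1) holds with $l=1$ and $\rho=\epsilon^{1/2}/200$ once $n$ exceeds an absolute constant. Lemma 3·1 gives $\pi(W_N)\ge\epsilon^{1/2}/400$.

For the upper bound we adapt Ottaviani's stopping argument. Let $W_i^*$ be the polygonal process of (12), for which $\|W_i^*-W_i\|\le i^{-1/2}$. Put $V_i=(i/n)^{1/2}W_i$ for $n\le i\le n'$. This is a random walk with steps of norm at most $n^{-1/2}$, and $\|V_i-W_i\|\le\epsilon\|V_i\|$. The inequalities of Doob and of Dvoretzky, Kiefer and Wolfowitz give $E\max_{i\le m}\|i^{1/2}W_i\|\le Cm^{1/2}$. By Markov's inequality and the first result quoted from (9), we can therefore choose $r=C(\epsilon^{1/2}+n^{-1/2}\log n)\ge n^{-1/2}$ with the following properties.

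(i) After any stopping time, the conditional probability that the walk moves more than $r$ by time $n'$ is at most $\frac13$.

(ii) $P[\max_i\|V_i-W_i^*\|>r]\le r$.

(iii) $V_n$ can be coupled with either of $W$ and $V_{n'}$ so that the distance exceeds $r$ with probability at most $r$.

Let $A$ be a non-empty closed subset of $C[0,1]$. Put

$$g_i=\operatorname{dist}(V_i,A)/r,\qquad \mathcal E=\{\min_ig_i\le1\},\qquad s=P[2<g_n\le7].$$

By (i), $P[\mathcal E,\ 2<g_n\le7]\le s/3$.

Let $\sigma$ be the first $i$ with $4<g_i\le5$. By (i) and (iii),

$$\tfrac23P[\sigma\le n']\le P[3<g_{n'}\le6]\le s+r.$$

The steps of $g$ have size at most $1$. So if $g_n>7$ and $\mathcal E$ occurs, then $\sigma\le n'$ and the walk afterwards moves more than $r$. Hence $P[\mathcal E,\ g_n>7]\le(s+r)/2$. Adding the cases gives

$$P(\mathcal E)\le P[g_n\le2]+\tfrac56s+\tfrac12r\le P[g_n\le7]+\tfrac12r.$$

By (ii) and (iii), it follows that $P[W_N^*\in A]\le P[W\in A^{8r}]+3r$ for every $N$ in the window. Strassen's theorem now gives $\pi(W_N)\le9r$. ∎

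*Remark.* If $N$ leaves the window with probability $\eta$, the upper bounds for $\pi$ increase by at most $\eta$. A two-sided window is treated by starting from its left end. Hence $N/n\to1$ in probability implies $\pi(W_N)\to0$ even in the trimmed seminorm $\|\cdot\|_0$. Anscombe's condition fails there: (3·2) holds for every fixed $p$, so $\|W_{n'}-W_n\|_0\to\infty$ in probability for each $\epsilon>0$. The statement concerns the process on its own scale, and does not cover the finer normalization used in extreme-value limits.

The exponent $\frac12$ cannot be exceeded. For $\delta<0$ with the same trimming, the first example in §3, applied to $\xi(f)=f(u)/w_0(u)$, gives $R\ge c\epsilon^{1/2}[u(1-u)]^{\delta}$ for every fixed $u$. Thus $R=\infty$. For a general seminorm, the exact order between the two bounds in (2·2) is left open.
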